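\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}

\newcommand{\F}{\mathsf F}
\newcommand{\Fl}{\underline{F}}
\newcommand{\R}{\mathsf R}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathrm E}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf A Polynomial-Size, Worst-Case Sharp Stability Test\\ for Highways with Stochastic Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study on-ramp queues in a $K$-cell cell transmission model with constant inflows, static merge priorities, and two-valued Markovian capacities that do not exceed the peak of the fundamental diagram. Jin, Kurzhanskiy and Amin gave a sufficient stability condition for this model with exponentially many inequalities. We give a test with $O(K^2)$ linear inequalities, whatever the number of modes. It needs no invariant set, allows queues at unmetered ramps, and uses only an upper bound on the probability that each cell is perturbed. If the test holds strictly, the queues have bounded exponential moments for all cell lengths and all ergodic Markov chains obeying these bounds. If it fails strictly, they grow linearly for some such lengths and chain. When no two cells are perturbed at once, the test accepts, up to boundary points, every inflow that the earlier condition accepts. On some highways it accepts almost $K$ times as much. For given inflows, at most $2K$ small linear programs find a metering configuration that passes the test whenever one exists.
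\end{abstract}

\section{Introduction}

We consider an operator who chooses the inflow admitted at each on-ramp of a highway, and which on-ramps to meter, while the road capacities fluctuate at random. Jin, Kurzhanskiy and Amin \cite{jka} posed this task as
\begin{align}
\max&\quad\mbox{throughput}\tag{P0}\label{P0}\\
s.t.&\quad\mbox{stability of all on-ramp queues.}\nonumber
\end{align}
The difficulty lies in the constraint. Theorem~1 of \cite{jka} replaces it by inequalities indexed by the capacity modes and the vertices of an invariant set. For $K$ cells there can be of order $K4^K$ inequalities per mode. The theorem assumes that unmetered ramps never hold a queue, and it has no converse. We ask for the largest set of inflows that can be certified from the fraction of time each cell is perturbed, and we show that small linear programs describe it.

Related work mostly uses the cell transmission model (CTM) \cite{daganzo} or fluid queues. Jin and Amin obtained separate necessary and sufficient conditions for a freeway with one upstream queue \cite{ja} and for two links in tandem \cite{tandem}. Tang and Jin \cite{tj} treated single-origin networks using Lyapunov functions with density-dependent weights; checking their conditions requires nonlinear optimization. The saturation rule of Baccelli and Foss \cite{bf} gives exact thresholds for monotone separable queueing systems, but expresses them through a stationary throughput that still has to be computed. Worst-case formulations have been studied for freeways with controlled merges \cite{sl} and for families of scheduling policies \cite{zgh}. We know of no earlier polynomial-size test with a matching converse for highways with several ramp queues and spillback. The following example shows how much the condition of \cite{jka} can lose.

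\begin{exm}\label{ex1}
Take $K$ cells of capacity $\F$, no off-ramps, and a single entrance of capacity $\F$ at the first cell. Cell $j$ is closed with probability $\pi_j>0$, and closures never overlap. The condition of \cite{jka}, in the form \textup{(C)} of Section~\ref{sec_compare}, certifies no inflow above $\F/K$, however rare the closures are. Our test certifies every inflow below $(1-\sum_j\pi_j)\F$. Both claims are proved in Section~\ref{sec_compare}.
\end{exm}

Section~\ref{sec_model} describes the model. Section~\ref{sec_stability} defines a linear program for each ramp and proves that its value is the ramp's worst-case stability threshold. The sufficiency proof adapts the entropy inequalities of Kru\v zkov \cite{kruzkov}, in the discrete form of Crandall and Majda \cite{cm}, by letting the weight and level of the entropy vary along the road. As in \cite{tj}, the weight of a vehicle thus depends on the local density. The converse turns a dual solution into a destabilizing perturbation process, and uses the $\ell_1$ comparison argument for monotone flow networks \cite{cls}. Section~\ref{sec_max} applies the test to \eqref{P0}.

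For this model, our contributions are (a) a stability test with $O(K^2)$ linear inequalities that allows queues at every ramp and yields exponential moments, (b) a converse, for the worst case over cell lengths and Markov chains, that leaves only the boundary undecided, (c) a proof that the test contains that of \cite{jka} up to boundary points when perturbations do not overlap, with an explicit error term when they do, and (d) a polynomial-time rule that finds a metering configuration passing the test for given inflows, whenever there is one.

\section{Highway model with stochastic capacities}\label{sec_model}

We use the model of \cite{jka}. Cell $k\in\{1,\ldots,K\}$ has length $\ell_k>0$, free-flow speed $\alpha_k>0$, wave speed $\beta_k>0$, and density $n_k\in[0,n_k^{\max}]$. Its capacity $F_k$ is either the nominal value $\F_k>0$ or, when the cell is \emph{perturbed}, the value $\Fl_k=\F_k-\Delta_k\in[0,\F_k]$. We make the usual CTM assumption (see \cite[Eq.~(6)]{ja})
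\begin{equation}\label{apex}
\F_k/\alpha_k+\F_k/\beta_k\le n_k^{\max}.
\end{equation}
General lengths do not enlarge the unit-length model of \cite{jka}: a cell of length $\ell$ behaves as a unit cell with parameters $\alpha/\ell$, $\beta/\ell$, $\ell n^{\max}$.

The on-ramp of cell $k$ has capacity $\R_k$, queue $q_k\ge0$, and constant inflow $v_k\ge0$. Let $\K$ be the set of cells that have an on-ramp. For the other cells, $\R_k=v_k=q_k=0$. A \emph{configuration} is a pair $u=(v,w)$ with $w\in\{0,1\}^K$. If $w_k=0$, ramp $k$ is \emph{metered} and the mainline has priority. If $w_k=1$, the ramp has priority.

A fixed fraction $\rho_k\in(0,1]$ of the outflow of cell $k<K$ enters cell $k+1$, and the rest exits. Multiplying all densities, queues, flows and capacities with index $k$ by $\rho_k\cdots\rho_{K-1}$ makes every such fraction equal to one. We work in these units throughout.

The sending flow, receiving flow and ramp demand are
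\[
S_k=\min\{\alpha_kn_k,F_k\},\qquad T_k=\beta_k(n_k^{\max}-n_k),\qquad
D_k=\begin{cases}\min\{v_k,\R_k\}&q_k=0,\\ \R_k&q_k>0.\end{cases}
\]
By \eqref{apex},
\begin{equation}\label{apex2}
\alpha_kn_k\le\F_k\ \Rightarrow\ T_k\ge\F_k,\qquad T_k\le\F_k\ \Rightarrow\ \alpha_kn_k\ge\F_k.
\end{equation}
The ramp flow $r_k$, the supply $U_{k-1}$ offered to the mainline, and the cell outflow $f_k$ are\footnote{The merge equations printed in \cite{jka} have shifted indices and omit the ratios $\rho_k$. We use the form that implements the priority rule stated there and respects the receiving flow.}
\begin{equation}\label{flows}
r_k=\min\{D_k,(T_k-(1-w_k)S_{k-1})_+\},\quad U_{k-1}=T_k-w_kr_k,\quad f_k=\min\{S_k,U_k\},
\end{equation}
with $S_0=f_0=0$ and $U_K=\infty$. The total inflow to cell $k$ is
\[
g_k:=f_{k-1}+r_k=\min\{S_{k-1}+D_k,T_k\}.
\]
The state $(Q(t),N(t))$ of queues and densities obeys
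\begin{equation}\label{ode}
\dot Q_k=v_k-r_k,\qquad \ell_k\dot N_k=g_k-f_k.
\end{equation}
Our arguments apply to every absolutely continuous solution, and statements about derivatives hold almost everywhere. All flows are bounded, so solutions are Lipschitz in time.

The capacities are functions of a \emph{mode} $I(t)$. This is an irreducible Markov chain on a finite set $\mathcal I$, with rates $\nu_{ii'}$ and stationary law $\mathsf p$. Different modes may have the same capacities. Given $\pi\in[0,1]^K$, we call the chain \emph{$\pi$-admissible} if each cell $j$ is perturbed with stationary probability at most $\pi_j$.

\section{Stability analysis}\label{sec_stability}

Write $|Q|=\sum_kQ_k$. In \cite{jka}, the queues are called \emph{stable} if $\limsup_t t^{-1}\int_0^t\E|Q(s)|\,ds$ is bounded uniformly over initial conditions. We establish a stronger property: there are $\theta>0$ and $Z<\infty$ such that, for every initial condition,
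\begin{equation}\label{expo}
\limsup_{t\to\infty}\E\exp(\theta|Q(t)|)\le Z.
\end{equation}

Fix a ramp $k\in\K$. Put $k_0=1$ if $w_k=0$, and $k_0=k$ if $w_k=1$. The variables of its linear program are a number $z$ and weights $a_{k_0},\ldots,a_K$ that peak at $k$:
\begin{equation}\label{order}
z\ge0,\qquad 0\le a_{k_0}\le\cdots\le a_k\le1,\qquad a_k\ge\cdots\ge a_K\ge0.
\end{equation}
Set $\kappa_{k_0}=0$ and $\kappa_j=(a_j-a_{j-1})\F_{j-1}$ for $k_0<j\le k$. Define affine functions of $(a,z)$ by
\begin{equation}\label{b}
b_{k_0-1}=-z,\qquad
b_j=b_{j-1}+\begin{cases}
a_jv_j+\kappa_j&k_0\le j<k,\\
\R_k+\kappa_k&j=k,\\
w_ja_jv_j&j>k.
\end{cases}
\end{equation}
The \emph{guaranteed capacity} of ramp $k$ is
\begin{equation}\label{LP}
\begin{aligned}
\Gamma_k(u,\pi):=\max&\quad \R_k-z-\sum_{j=k_0}^K\pi_j\,(b_j-a_j\Fl_j)_+\\
s.t.&\quad \eqref{order}\ \mbox{ and }\ b_j\le a_j\F_j,\quad j=k_0,\ldots,K.
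\end{aligned}
\end{equation}
With one extra variable for each positive part, this is a linear program with $O(K)$ variables and constraints. The point $a=0$, $z=\R_k$ is feasible, so $0\le\Gamma_k\le\R_k$. One can read $b_j/a_j$ as the flow that cell $j$ is asked to carry. The objective charges each perturbation for its shortfall below that level. Sums of this type also arise in bounds for critical paths with known marginals \cite{mn}.

\begin{thm}\label{main}
Consider the highway of Section~\ref{sec_model}, with assumption \eqref{apex}, a configuration $u=(v,w)$, and $\pi\in[0,1]^K$.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{test}
v_k<\Gamma_k(u,\pi)\quad\mbox{for all }k\in\K.
\end{equation}
Then \eqref{expo} holds for every choice of cell lengths and every $\pi$-admissible chain, with $\theta$ and $Z$ depending on these choices. The queues also remain bounded under any deterministic capacity signal that perturbs each cell $j$ for at most $\pi_j(t-s)+\tau_0$ time units in every interval $[s,t]$, where $\tau_0$ is a constant.
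\item[(b)] Suppose that $v_k>\Gamma_k(u,\pi)$ for some $k\in\K$. Then there are cell lengths and a $\pi$-admissible chain, which never perturbs two cells at once, such that $\liminf_t|Q(t)|/t>0$ almost surely from every initial condition.
\end{enumerate}
\end{thm}

In (b), the speeds, jam densities and capacity values remain as given. The constraint on signals in (a) is a burstiness bound in the sense of Cruz \cite{cruz}.

\subsection{Sufficiency}

We first give a drift criterion that treats the ramps in successive groups. The case of one group will recover the conclusion of \cite{jka}. Theorem~\ref{main} uses groups of one ramp.

\begin{lem}\label{drift}
Let $\M$ be an invariant set of states, and let $\K_1,\ldots,\K_d$ partition $\K$. Put $Y_l=\sum_{j\in\K_l}Q_j$. Suppose that for each $l$ there is a function
\[
W_l(q,n)=\sum_{j\in\K_1\cup\cdots\cup\K_l}c_{lj}q_j+\Psi_l(n),
\]
with $\Psi_l$ Lipschitz, all $c_{lj}\ge0$, and $c_{lj}>0$ for $j\in\K_l$. Suppose that, along trajectories in $\M$,
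\[
\dot W_l\le\gamma_l(I(t))\ \mbox{ whenever }Y_l(t)>0,\qquad\mbox{where }\sum_i\mathsf p_i\gamma_l(i)<0.
\]
Then \eqref{expo} holds for initial states in $\M$.
\end{lem}

\noindent{\bf Proof.}
Scale $W_l$ so that $c_{lj}\ge1$ on $\K_l$, and put $Y_{<l}=Y_1+\cdots+Y_{l-1}$. Let $s$ be the last zero of $Y_l$ in $[0,t]$, or $s=0$ if there is none. Since $\Psi_l$ is bounded, integration over $[s,t]$ gives
\begin{equation}\label{path}
Y_l(t)\le C\big(1+Y_{<l}(s)+\mathbf 1_{\{s=0\}}Y_l(0)\big)+\int_s^t\gamma_l(I).
\end{equation}

Let $\bar\gamma<0$ be the mean of $\gamma_l$, and let $\xi$ solve $\gamma_l(i)+\sum_{i'}\nu_{ii'}(\xi_{i'}-\xi_i)=\bar\gamma$. For each small $\theta>0$, the vector $\varphi=1+\theta\xi$ has entries in $[1/2,2]$, and
\[
\theta\gamma_l(i)\varphi_i+\sum_{i'}\nu_{ii'}(\varphi_{i'}-\varphi_i)=\theta\bar\gamma+\theta^2\gamma_l(i)\xi_i\le-\eta\varphi_i
\]
for some $\eta=\eta(\theta)>0$. Hence $\varphi_{I(t)}\exp(\eta t+\theta\int_0^t\gamma_l(I))$ is a supermartingale. For deterministic times $t'\le t$ this yields
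\begin{equation}\label{mgf}
\E\exp\Big(\theta\int_{t'}^t\gamma_l(I)\Big)\le4\exp(-\eta(t-t')).
\end{equation}

We now show by induction that $Y_{<l}$ satisfies a bound of the form \eqref{expo}, starting from $Y_{<1}=0$. If $s>0$, rounding $t-s$ down to an integer changes the right side of \eqref{path} by at most a constant. Summing over this integer, and using the Cauchy--Schwarz inequality and \eqref{mgf}, we get
\[
\E\exp(\theta Y_l(t))\le C'\sum_{p=0}^{\lfloor t\rfloor}\exp\big(-\eta(2\theta)p/2\big)\Big(\E\exp\big(2\theta CY_{<l}(t-p)\big)\Big)^{1/2}+o(1).
\]
The last term covers the case $s=0$ and vanishes as $t\to\infty$ by \eqref{mgf}. The constants $C,C'$ do not depend on the initial condition.

For small $\theta$, the induction hypothesis shows that the expectations on the right are bounded in time, with an upper limit bounded independently of the initial condition. By dominated convergence the same holds on the left. One more application of Cauchy--Schwarz gives the claim for $Y_{<l}+Y_l$.
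\done

\noindent{\bf Proof of Theorem~\ref{main}(a).}
Since $\Gamma_j\le\R_j$, condition \eqref{test} gives $D_j\ge v_j$ at all times and for all $j$. Fix $k\in\K$ and an optimal solution of \eqref{LP}. Define
\[
L_j(y)=a_jy-b_j,\qquad L_j^+=\max\{L_j,0\},\qquad L_j^-=\max\{-L_j,0\}.
\]
Each $L_j$ is nondecreasing and satisfies $L_j(\F_j)\ge0$. For $j\ge k$ we also have $b_j\ge\R_k-z\ge\Gamma_k\ge0$. Let
\[
\psi_j=\frac{\ell_j}{\alpha_j}L_j^+(\alpha_jn_j)\quad(k_0\le j<k),\qquad
\psi_j=\frac{\ell_j}{\beta_j}L_j^-(T_j)\quad(j\ge k).
\]
In both cases $\dot\psi_j=L_j(g_j)-L_j(f_j)$ when $\psi_j>0$, and $\dot\psi_j=0$ when $\psi_j=0$. The Lyapunov function of ramp $k$ is $W=q_k+W^{\rm up}+W^{\rm down}$, where
\[
W^{\rm up}=\sum_{k_0\le j<k}(\psi_j+a_jq_j),\qquad
W^{\rm down}=\sum_{j\ge k}\psi_j+\sum_{j>k}w_ja_jq_j.
\]
We claim that
\begin{equation}\label{key}
\dot W\le v_k-\R_k+z+\sum_{j=k_0}^KL_j^-(F_j)\qquad\mbox{whenever }Q_k>0.
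\end{equation}

\emph{Step 1: downstream of the ramp.}
For $j\ge k$, with the convention $L_K^-(U_K)=0$, we have
\begin{equation}\label{dcell}
\dot\psi_j\le-L_j^-(T_j)+L_j^-(F_j)+L_j^-(U_j).
\end{equation}
This is clear if $\psi_j=0$. Otherwise $L_j(T_j)<0$, so $T_j<\F_j$, and \eqref{apex2} gives $f_j=\min\{F_j,U_j\}$. Then $L_j(g_j)\le L_j(T_j)=-L_j^-(T_j)$ and $-L_j(f_j)\le L_j^-(F_j)+L_j^-(U_j)$.

For $j>k$ we have
\begin{equation}\label{dmerge}
L_{j-1}^-(U_{j-1})+w_ja_j(v_j-r_j)\le L_j^-(T_j).
\end{equation}
To see this, use $a_{j-1}\ge a_j$ and \eqref{b} to obtain
\[
-L_{j-1}(U_{j-1})\le b_{j-1}-a_jU_{j-1}=-L_j(T_j)+w_ja_j(r_j-v_j).
\]
If $w_j=0$ or $r_j\ge v_j$, the last term is nonnegative, and taking positive parts gives \eqref{dmerge}. Otherwise $w_j=1$ and $r_j=T_j$, so $U_{j-1}=0$. The left side is then $b_{j-1}=L_{j-1}^-(0)$, and \eqref{dmerge} follows again.

Adding \eqref{dcell} and \eqref{dmerge} over $j$ gives
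\begin{equation}\label{down}
\dot W^{\rm down}\le-L_k^-(T_k)+\sum_{j\ge k}L_j^-(F_j).
\end{equation}
If $k_0=k$ and $Q_k>0$, then
\[
\R_k-r_k=(\R_k-T_k)_+\le(\R_k-a_kT_k)_+=(z-L_k(T_k))_+\le z+L_k^-(T_k).
\]
This proves \eqref{key} when $k_0=k$. In the next two steps, $k_0=1<k$ and $w_k=0$.

\emph{Step 2: upstream of the ramp.}
For $y\le y'$ define
\[
P_j(y,y')=L_j^+(y)-L_j^-(y')=\min\{L_j(y'),\max\{L_j(y),0\}\}.
\]
Note that $P_j(y,y')\ge L_j(y)$. Put $\tilde L_j=L_j+a_jv_j$ for $j<k$ and $\tilde L_k=L_k+\R_k$, and define $\tilde P_j$ from $\tilde L_j$ in the same way. For $j<k$ we prove three inequalities:
\begin{subequations}\label{three}
\begin{align}
\dot\psi_j&\le P_j(g_j,T_j)-P_j(f_j,U_j)+L_j^-(F_j),\label{ucell}\\
P_j(g_j,T_j)&\le\tilde P_j(f_{j-1},U_{j-1})+a_j(r_j-v_j),\label{umerge}\\
\tilde P_{j+1}(f_j,U_j)&\le P_j(f_j,U_j).\label{uchord}
\end{align}
\end{subequations}

For \eqref{ucell}, first let $\psi_j>0$. Then $L_j^-(\alpha_jN_j)=0$, so $L_j^-(f_j)\le L_j^-(F_j)+L_j^-(U_j)$. Hence $-L_j(f_j)\le L_j^-(F_j)-P_j(f_j,U_j)$. Adding $L_j(g_j)\le P_j(g_j,T_j)$ gives the inequality. Now let $\psi_j=0$. If $a_j=0$, then $L_j\equiv0$ and there is nothing to prove. If $a_j>0$, then $f_j\le\alpha_jN_j\le b_j/a_j\le\F_j\le T_j$ by \eqref{apex2}. Thus $P_j(g_j,T_j)\ge0\ge P_j(f_j,U_j)$, which suffices.

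For \eqref{umerge}, put $\zeta=a_j(r_j-v_j)$, so that $L_j(y+r_j)=\tilde L_j(y)+\zeta$. If $r_j\ge v_j$, then $\zeta\ge0$, and $T_j\le U_{j-1}+r_j$ gives
\[
P_j(g_j,T_j)\le\min\big\{\tilde L_j(U_{j-1})+\zeta,\ \max\{\tilde L_j(f_{j-1})+\zeta,0\}\big\}\le\tilde P_j(f_{j-1},U_{j-1})+\zeta.
\]
If $r_j<v_j$, the ramp demand is not met, so $g_j=T_j$. Then $P_j(g_j,T_j)=L_j(g_j)=\tilde L_j(f_{j-1})+\zeta$, which is at most the right side of \eqref{umerge}.

For \eqref{uchord}, the definition of $\kappa_{j+1}$ gives
\[
\tilde L_{j+1}(y)=L_j(y)-(a_{j+1}-a_j)(\F_j-y).
\]
Thus $\tilde L_{j+1}\le L_j$ on $[0,\F_j]$, while $L_j^-=0$ on $[\F_j,\infty)$. It follows that $\tilde L_{j+1}^+(f_j)\le L_j^+(f_j)$ and $\tilde L_{j+1}^-(U_j)\ge L_j^-(U_j)$.

Since $\tilde L_1(y)=a_1y+z$ and $f_0=0$, we have $\tilde P_1(f_0,U_0)=z$. Also $U_{k-1}=T_k$. Summing \eqref{three} over $j<k$ therefore gives
\begin{equation}\label{up}
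\dot W^{\rm up}\le z-\tilde P_k(f_{k-1},T_k)+\sum_{j<k}L_j^-(F_j).
\end{equation}

\emph{Step 3: the metered ramp.}
If $Q_k>0$, then $r_k=\min\{\R_k,T_k-f_{k-1}\}$. We show that
\begin{equation}\label{ramp}
\R_k-r_k\le\tilde P_k(f_{k-1},T_k)+L_k^-(T_k).
\end{equation}
If $\tilde L_k(T_k)<0$, the right side equals $\tilde L_k(T_k)-L_k(T_k)=\R_k$. Otherwise it equals $\tilde L_k^+(f_{k-1})+L_k^-(T_k)$, which is at least
\[
\big(\tilde L_k(f_{k-1})-L_k(T_k)\big)_+=\big(\R_k-a_k(T_k-f_{k-1})\big)_+\ge\R_k-r_k.
\]
Adding \eqref{down}, \eqref{up} and \eqref{ramp} proves \eqref{key}.

\emph{Step 4: ordering the ramps.}
The term $L_j^-(F_j)$ equals $(b_j-a_j\Fl_j)_+$ when cell $j$ is perturbed, and zero otherwise. So the right side of \eqref{key} has stationary mean at most $v_k-\Gamma_k<0$.

List the unmetered ramps from downstream to upstream, followed by the metered ramps from upstream to downstream. Apart from $q_k$, the function $W$ of ramp $k$ contains only queues that come earlier in this list. Lemma~\ref{drift}, with $\M$ the whole state space, gives \eqref{expo}.

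For the deterministic signals in (a), the integral of the right side of \eqref{key} over any interval is bounded above by a constant. Boundedness of the queues then follows from \eqref{path} by induction along the same list.
\done

\subsection{Necessity}

\noindent{\bf Proof of Theorem~\ref{main}(b).}
If $v_j>\R_j$ for some $j$, that queue grows linearly without any perturbation. We therefore assume $v_j\le\R_j$, and hence $v_j\le D_j\le\R_j$, for all $j$. Fix $k$ with $\Gamma_k<v_k$. We construct a reference trajectory on which ramp $k$ discharges at most $\Gamma_k$ on average, and show that a true trajectory can do little better.

\emph{Step 1: a dual solution.}
By linear programming duality there are $e_j\in[0,\pi_j]$ and $h_j\ge0$, for $j\ge k_0$, such that
\begin{equation}\label{dual}
\R_k-z-\sum_{j\ge k_0}\big[e_j(b_j-a_j\Fl_j)+h_j(b_j-a_j\F_j)\big]\le\Gamma_k
\end{equation}
for all $(a,z)$ satisfying \eqref{order}. Set $e_j=h_j=0$ for $j<k_0$, and
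\[
m_j=\sum_{l\ge j}(e_l+h_l),\qquad m_{K+1}=0,\qquad o_j=e_j\Fl_j+h_j\F_j.
\]
Summation by parts gives $\sum_{j\ge k_0}(e_j+h_j)b_j=-zm_1+\sum_{j\ge k_0}m_j(b_j-b_{j-1})$. Letting $z\to\infty$ in \eqref{dual} shows that $m_1\le1$. Taking $a=0$ and $z=0$ shows that $(1-m_k)\R_k\le\Gamma_k$.

Next take $z=0$ and let $a$ be the indicator of $\{s,\ldots,s'\}$, where $k_0\le s\le k\le s'$. Then \eqref{dual} becomes
\begin{align*}
(1-m_k)\R_k&+\Big[o_k+\sum_{j=k+1}^{s'}(o_j-m_jw_jv_j)\Big]\\
&-\Big[\mathbf 1_{\{s>k_0\}}m_s\F_{s-1}+\sum_{j=s}^{k-1}(m_jv_j-o_j)\Big]\le\Gamma_k.
\end{align*}
Define $A_j=0$ for $j\le k_0$, $B_K=o_K$, and
\begin{align*}
A_{j+1}&=\min\{m_{j+1}\F_j,\ (A_j+m_jv_j-o_j)_+\},&&k_0\le j<k,\\
B_j&=o_j+(B_{j+1}-m_{j+1}w_{j+1}v_{j+1})_+,&&k\le j<K.
\end{align*}
The maximum of the first bracket over $s'$ is $B_k$. The minimum of the second over $s$ obeys the recursion for $A$ without the positive part, so it is at most $A_k$. Therefore
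\begin{equation}\label{value}
(1-m_k)\R_k+(B_k-A_k)_+\le\Gamma_k.
\end{equation}
From now on we use \eqref{value} and no longer need \eqref{dual}.

We may also assume that
\begin{equation}\label{normal}
B_{j+1}-m_{j+1}w_{j+1}v_{j+1}\le m_{j+1}\F_j,\qquad k\le j<K.
\end{equation}
Indeed, go through $j=K-1,\ldots,k$. If \eqref{normal} fails at $j$, add $m_{j+1}$ to $h_j$ and set $e_l=h_l=0$ for $l>j$. This establishes \eqref{normal} from $j$ onward and lowers $B_j$. It leaves $m_1,\ldots,m_j$ and $A_k$ unchanged, so \eqref{value} is preserved.

By \eqref{normal}, $B_j\le m_j\F_j$ for $j\ge k$. Since $\Gamma_k<\R_k$, inequality \eqref{value} also gives
\begin{equation}\label{fill}
m_k>0,\qquad B_k<A_k+m_k\R_k.
\end{equation}

\emph{Step 2: a periodic signal.}
Fix a large integer $M$. We define a signal of period one through nested intervals. The only level-$1$ interval in $[0,1)$ is $[0,m_1)$. For $j=1,\ldots,K$, cut each level-$j$ interval into $M^2$ equal \emph{rounds}. Cut each round into three parts in the proportions $e_j:h_j:m_{j+1}$, discarding empty parts. Cell $j$ is perturbed in the first part of each such round and at no other time. The third part is a level-$(j+1)$ interval.

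The level-$j$ intervals have total length $m_j$ per period. Cell $j$ is therefore perturbed for a fraction $e_j\le\pi_j$ of the time, and no two cells are perturbed together.

Define the reference density $\hat n_j(t)$ to be $n_j^*$ on level-$j$ intervals and zero elsewhere, where
\[
\alpha_jn_j^*=A_{j+1}/m_{j+1}\quad(j<k),\qquad T_j(n_j^*)=B_j/m_j\quad(j\ge k,\ m_j>0).
\]
Both right sides lie in $[0,\F_j]$, so $n_j^*\in[0,n_j^{\max}]$. Let hats denote the quantities in \eqref{flows} computed from $\hat n(t)$, the signal, and the ramp demands
\[
\hat D_k=\R_k,\qquad \hat D_j=v_j\quad(j\ne k).
\]
On a level-$j$ interval with $j>1$, cell $j-1$ is unperturbed and has reference density $n_{j-1}^*$. By \eqref{apex2}, on level-$j$ intervals we thus have
\[
\hat S_{j-1}=A_j/m_j\quad(j\le k),\qquad \hat S_{j-1}=\F_{j-1}\quad(j>k).
\]
In particular, $\hat r_k\le(B_k-A_k)_+/m_k$ on level-$k$ intervals; recall that $A_k=0$ if $w_k=1$. Elsewhere $\hat r_k\le\R_k$. By \eqref{value},
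\begin{equation}\label{refrate}
\int_0^1\hat r_k\,dt\le\Gamma_k.
\end{equation}

The inflow $\hat g_j$ is constant on each level-$j$ round. We claim that the average $\langle\hat f_j\rangle$ of the outflow over the round satisfies
\begin{equation}\label{balance}
\langle\hat f_j\rangle\le\hat g_j.
\end{equation}
First let $j<k$. If $A_{j+1}=0$, then $\hat f_j=0$. Otherwise, bounding $\hat f_j$ on the three parts of the round gives
\[
m_j\langle\hat f_j\rangle\le o_j+A_{j+1}\le A_j+m_jv_j=m_j(\hat S_{j-1}+\hat D_j).
\]
Moreover $\hat f_j\le\F_j\le\hat T_j$ by \eqref{apex2}, and \eqref{balance} follows.

Now let $j\ge k$. On the third part of the round, if there is one, $\hat U_j=(B_{j+1}/m_{j+1}-w_{j+1}v_{j+1})_+$. Hence $m_j\langle\hat f_j\rangle\le B_j=m_j\hat T_j$. Finally, $\hat T_j\le\hat S_{j-1}+\hat D_j$, by \eqref{fill} if $j=k$ and by \eqref{normal} if $j>k$. So $\hat g_j=\hat T_j$, which proves \eqref{balance}.

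\emph{Step 3: cell lengths.}
Set $\ell_j=M^{1-2j}$. Below, $C$ denotes constants independent of $M$. Let $\tilde n_j=0$ outside the level-$j$ intervals. On each level-$j$ round, let $\tilde n_j$ start at $n_j^*$ and solve
\[
\ell_j\frac{d\tilde n_j}{dt}=\langle\hat f_j\rangle-\hat f_j.
\]
By \eqref{balance}, the right side is at most $\hat g_j-\hat f_j$. The function $\tilde n_j$ returns to $n_j^*$ at the end of the round. A round lasts at most $M^{-2j}$, so $|\tilde n_j-\hat n_j|\le C/M$.

For a true trajectory under the same signal, put
\[
\Phi=\sum_j\ell_j(\tilde n_j-N_j)_+\ge0.
\]
Its $j$th term can jump upward only at the start of a level-$j$ interval. There are at most $M^{2j-2}$ such intervals per period, so the upward jumps of $\Phi$ total at most $C/M$ per period.

\emph{Step 4: comparison.}
We show that, between jumps,
\begin{equation}\label{kato}
\dot\Phi\le\hat r_k-r_k+C/M.
\end{equation}
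Let $\sigma_j=\mathbf 1_{\{\tilde n_j>N_j\}}$ and $\sigma_0=0$. Outside the level-$j$ intervals $\sigma_j=0$. Hence
\[
\dot\Phi\le\sum_j\sigma_j\big[(\hat g_j-\hat f_j)-(g_j-f_j)\big].
\]
Let $\bar n_j$ be the projection of $\tilde n_j$ onto $[0,n_j^{\max}]$. Then $\bar n_j\ge N_j$ if $\sigma_j=1$, and $\bar n_j\le N_j$ if $\sigma_j=0$. For fixed ramp demands the flows are Lipschitz in the densities, so evaluating the reference flows at $\bar n$ instead of $\hat n$ changes them by at most $C/M$. Write $\delta$ for a flow at $(\bar n,\hat D)$ minus the true flow. Rearranging,
\[
\sum_j\sigma_j(\delta g_j-\delta f_j)=\delta r_k-\sigma_K\delta f_K+\sum_j\Big[(\sigma_j-\sigma_{j-1})\delta f_{j-1}+(\sigma_j-\mathbf 1_{\{j=k\}})\delta r_j\Big].
\]
Clearly $\sigma_K\delta f_K\ge0$. It remains to check that each bracket is nonpositive.

Two streams enter merge $j$, with demands $S_{j-1}$ and $D_j$. By \eqref{flows}, the total flow of any subset of them is nondecreasing in $T_j$ and in the demands within the subset, and nonincreasing in the demands outside it. Label the mainline stream by $\sigma_{j-1}$ and the ramp stream by $\mathbf 1_{\{j=k\}}$. The reference demand is at least the true demand for label $1$, and at most the true demand for label $0$.

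If $\sigma_j=1$, the reference receiving flow is at most the true one. The bracket is then the total $\delta$ of the streams labeled $0$, which is nonpositive. If $\sigma_j=0$, the reference receiving flow is at least the true one. The bracket is then minus the total $\delta$ of the streams labeled $1$, which is again nonpositive. This proves \eqref{kato}.

\emph{Step 5: a Markov chain.}
The endpoints of all parts of all rounds divide the period into finitely many pieces. Replace the duration $\tau$ of each piece, independently in every cycle, by a sum $\tau'$ of $M^2$ independent exponential times of mean $\tau/M^2$. The exponential phases form a cyclic, hence irreducible, Markov chain. Mean durations are unchanged, so cell $j$ is perturbed with stationary probability $e_j$. Also $\E|\tau'-\tau|\le\tau/M$.

Stretch $\hat n$ and $\tilde n$ linearly in time on each piece. The comparison in Step~4 is pathwise, so it still applies, with an extra term $C|\tau/\tau'-1|$ in \eqref{kato}. Integrating over one cycle and using \eqref{refrate}, we obtain
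\[
\int_{\rm cycle}r_k\,dt+(\mbox{increment of }\Phi)\le\Gamma_k+C/M+C\sum_{\rm pieces}|\tau'-\tau|.
\]
After the first cycle, the right sides are i.i.d.\ with mean at most $\Gamma_k+C/M$, and the cycle lengths are i.i.d.\ with mean one. Since $\Phi$ is bounded, the strong law of large numbers gives
\[
\liminf_{t\to\infty}Q_k(t)/t\ge v_k-\Gamma_k-C/M\quad\mbox{almost surely}.
\]
The right side is positive for large $M$.
\done

\subsection{Comparison with the earlier condition}\label{sec_compare}

Let $y_j=\sum_{l\le j}\ell_ln_l+\sum_{l\le\min\{j+1,K\}}q_l$. By \eqref{ode},
\[
\dot y_j=\sum_{l\le j+1}v_l-g_{j+1}\quad(j<K),\qquad \dot y_K=\sum_lv_l-f_K.
\]
As functions of the state, these rates do not depend on the cell lengths, and they are nonincreasing in the capacities. The proof of \cite[Theorem~1]{jka} extends its vertex inequalities to an invariant set. In our units, the last row of the extended inequalities gives the following condition.

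\begin{itemize}
\item[(C)] There are a nonempty set $\M$, invariant for all capacity signals and cell lengths, weights $\mu_j\ge0$ with $\mu_K>0$, and numbers $\gamma(i)$ with $\sum_i\mathsf p_i\gamma(i)<0$, such that $\sum_j\mu_j\dot y_j\le\gamma(i)$ in every mode $i$ and at every state of $\M$ with $q\ne0$.
\end{itemize}

Here the $\mu_j$ are the successive differences along the last row of the weight matrix of \cite{jka}, and $\gamma(i)$ is $-1$ minus the mode-transition term. The set proposed in \cite{jka} depends on the perturbations only through the extreme capacities. As printed, it imposes $n_k\le\F_k/\alpha_k$ for $k<K$, which spillback can violate. We therefore allow any set that is actually invariant.

\begin{prp}\label{compare}
Let $\pi_j$ be the stationary probability that cell $j$ is perturbed, and $\pi_j^\circ$ the probability that it is the only perturbed cell. If \textup{(C)} holds, then \eqref{expo} holds for initial states in $\M$, and
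\[
v_k\le\Gamma_k(u,\pi)+\sum_j(\pi_j-\pi_j^\circ)\Delta_j\qquad\mbox{for all }k\in\K.
\]
In particular, $v_k\le\Gamma_k(u,\pi)$ for all $k\in\K$ if no two cells are perturbed at once.
\end{prp}

\noindent{\bf Proof.}
The first claim is Lemma~\ref{drift} with one group and $W_1=\sum_j\mu_jy_j$.

Every feasible point of \eqref{LP} has $(b_j-a_j\Fl_j)_+\le\Delta_j$. For the second claim it therefore suffices to show that $v_k\le\Gamma_k(u,\pi^\circ)$. If this fails, Theorem~\ref{main}(b) gives cell lengths and a chain under which the queues grow linearly. This chain perturbs one cell at a time, with probabilities $e_j\le\pi_j^\circ$.

Let $\gamma_0'=\min_i\gamma(i)$. For $e_j>0$, let $\gamma_j'$ be the minimum of $\gamma$ over the original modes that perturb cell $j$ alone. The drift bound in (C) holds for the new chain with $\gamma_j'$ when cell $j$ is perturbed. By monotonicity in the capacities, it holds with $\gamma_0'$ when no cell is perturbed. The new mean is
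\[
\gamma_0'+\sum_{j:\,e_j>0}e_j(\gamma_j'-\gamma_0')\le\sum_i\mathsf p_i\gamma(i)<0.
\]
Lemma~\ref{drift} now gives \eqref{expo} for initial states in $\M$, which contradicts linear growth.
\done

Both the stationary hotspot and the moving heavy vehicle studied in \cite{jka} perturb one cell at a time, so the error term vanishes for them.

\medskip
\noindent{\bf Proof of the claims in Example~\ref{ex1}.}
The point $a\equiv1$, $z=0$ gives $\Gamma_1\ge(1-\sum_j\pi_j)\F$.

Now suppose that (C) holds with $v_1>0$. Start in $\M$ and keep cell $j$ closed. The entrance queue grows, cells $1,\ldots,j$ approach jam density, and the other cells drain. At the limiting densities, every $f_l$ with $l\ne j$ is zero in every mode, and $f_j\le\F$. By invariance and continuity,
\[
\gamma(i)\ge v_1\sum_l\mu_l-\mu_j\F\qquad\mbox{for all }i\mbox{ and }j.
\]
Choosing $j$ with the smallest weight and averaging over $i$ gives $v_1<\F/K$.
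\done

\section{Max-throughput problem}\label{sec_max}

Let $d_k>0$ be the demand at ramp $k\in\K$. Theorem~\ref{main} leads to the following version of \eqref{P0}, whose objective converts inflows back to vehicles:
\begin{align}
\sup&\quad\sum_{k\in\K}\frac{v_k}{\rho_k\cdots\rho_{K-1}}\tag{P1}\label{P1}\\
s.t.&\quad 0<v_k\le d_k,\quad v_k<\Gamma_k((v,w),\pi)\quad(k\in\K),\qquad w\in\{0,1\}^K.\nonumber
\end{align}
For fixed $(a,z)$, increasing an inflow, or increasing some $w_j$ with $j>k$, can only increase the $b_l$ in \eqref{b}. Hence
\begin{equation}\label{mono}
\Gamma_k\mbox{ is nonincreasing in }v\mbox{ and in }w_{k+1},\ldots,w_K,\mbox{ and does not depend on }w_1,\ldots,w_{k-1}.
\end{equation}

Call a configuration \emph{robustly stable} if it is stable for all cell lengths and all $\pi$-admissible chains. Feasible points of \eqref{P1} are robustly stable. Conversely, a robustly stable $(v,w)$ with $0<v_k\le d_k$ satisfies $v_k\le\Gamma_k$ for all $k\in\K$. By \eqref{mono}, $(cv,w)$ is then feasible for every $c\in(0,1)$. So the value of \eqref{P1} is exactly the supremum of the throughput over such configurations.

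Problem \eqref{P1} is bilinear in the weights and the inflows, and we do not claim to solve it in polynomial time. If the weights are fixed, as is also done in \cite{jka}, and the strict inequalities are given a margin, the only remaining products are $w_jv_j$. This gives a lower bound through a mixed-integer linear program with $K$ binary variables and $O(K^2)$ constraints.

\subsection{Optimal metering for given inflows}

For given inflows, no search over the $2^K$ metering configurations is needed. The margin criterion of \cite{jka} addresses this question for a single hotspot. Algorithm~\ref{alg} allows perturbations at every cell.

\begin{algorithm}[htb]
\caption{Metering configuration for inflows $v$}\label{alg}
\begin{algorithmic}[1]
\State $w\gets0$
\For{$k\in\K$ in decreasing order}
\If{$v_k\ge\Gamma_k((v,w),\pi)$}
\State $w_k\gets1$
\If{$v_k\ge\Gamma_k((v,w),\pi)$} \textbf{return} failure
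\EndIf
\EndIf
\EndFor
\State \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

\begin{prp}\label{greedy}
Let $v_k>0$ for all $k\in\K$. Algorithm~\ref{alg} solves at most $2K$ programs \eqref{LP}.
\begin{enumerate}
\item If it returns $w$, then $(v,w)$ satisfies \eqref{test}. Moreover, $w\le w'$ for every $w'$ such that $(v,w')$ satisfies \eqref{test}.
\item If it fails, then no $(v,w')$ satisfies \eqref{test}, and no $(cv,w')$ with $c>1$ is robustly stable.
\end{enumerate}
\end{prp}

\noindent{\bf Proof.}
By \eqref{mono}, later iterations do not change $\Gamma_k$ for a ramp already processed. So a returned $w$ satisfies \eqref{test}.

Suppose that $(v,w')$ satisfies \eqref{test}, and that the algorithm reaches ramp $k$ with $w_j\le w_j'$ for all $j>k$. By \eqref{mono}, the choice $w_k=w_k'$ passes at ramp $k$. The algorithm tries $w_k=0$ first, so it succeeds at this ramp with $w_k\le w_k'$. Induction proves part~1 and the first claim of part~2.

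If the algorithm fails, every $w'$ thus has a ramp $k$ with $v_k\ge\Gamma_k((v,w'),\pi)$. Then $cv_k>\Gamma_k((cv,w'),\pi)$ for $c>1$, and Theorem~\ref{main}(b) applies.
\done

By bisection on $c$, the algorithm also computes, to any accuracy, the supremum of the fractions $c$ of the demand $d$ that can be admitted with robust stability.

\begin{exm}
Take two cells with $\rho_1=1$, $\F_1=\F_2=1$, $\R_1,\R_2\le1$ and $v_1,v_2<1$. Cell~1 is never perturbed, and cell~2 is closed with probability at most $\pi_2$. Let $h$ be the stream that has priority at the merge ($h=1$ if $w_2=0$, and $h=2$ otherwise), and let $l$ be the other stream. Solving \eqref{LP} gives
\[
\Gamma_h=(1-\pi_2)\R_h,\qquad \Gamma_l=\min\{\R_l,1-v_h\}\Big(1-\frac{\pi_2}{1-v_h}\Big)_+.
\]
Let $\pi_2=0.1$, $\R_1=\R_2=0.5$ and $v=(0.44,0.3)$. With ramp~2 metered, $(\Gamma_1,\Gamma_2)\approx(0.45,0.41)$, so the highway is robustly stable. Without metering, $\Gamma_1=3/7<v_1$, so it is not. Exchanging the two inflows reverses the decision.
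\end{exm}

\section{Concluding remarks}

For the model of Section~\ref{sec_model}, one linear program per ramp determines, up to its boundary, the set of inflows that are stable for all cell lengths and all chains with given bounds on the perturbation probabilities. The converse is a worst-case statement. It uses cells of very different lengths and a chain with many modes, and a particular highway may be stable beyond the test. The test also ignores how perturbations overlap, so we do not exclude that the condition of \cite{jka} does better in that case, by at most the term in Proposition~\ref{compare}. Tests of similar size that make use of known switching rates, lengths or correlations are a natural next step.

\end{document}
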